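# Stationary Conditional Random Fields Can Be Learned at the Rate of Independent Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a conditional random field whose $n$ cliques share a nonparametric potential can be learned at the same rate as a classifier trained on $n$ independent examples. The labels may interact through any graph, at any temperature and under any hard constraints. The inputs form a Markov network of bounded degree with bounded, shared potentials, and no mixing is assumed of inputs or labels. The reason is a screening theorem: long-range dependence affects only $n^{o(1)}$ directions of the parameter space. We deduce minimax optimal bounds for Gaussian Process prediction and for the MAP estimate. For independent inputs we also show that the block-Jacobi approximation of the expected Hessian is accurate up to a term of logarithmic rank.

## 1 Introduction

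A labeled sentence or image is a single training example, but it contains many labels. Conditional Random Fields (CRFs) [Lafferty et al., 2001] try to profit from all of them by using the same potential on every clique. The hope is that $m$ examples with $N$ cliques each are worth $n=mN$ observations.

Altun et al. [2004] and Lafferty et al. [2004] place the shared potential in a reproducing kernel Hilbert space. Altun et al. view the result as an extension of Gaussian Process (GP) classification. They estimate it by the posterior mode and drop correlations between cliques from the Hessian. They prove a universal approximation result, but give no rates.

The obstacle to rates is long-range dependence. For independent labels, an error $\delta$ in the potential costs about $n\delta^2$ in Kullback–Leibler divergence. Near a phase transition the same error can flip a large region and cost $n\delta$. For Sobolev potentials of order $\alpha$ on an interval, balancing $n\delta$ against metric entropy gives a cumulative log-loss regret of $n^{1/(\alpha+1)}$. This is optimal for general inputs (Example 14), whereas independent labels allow $n^{1/(2\alpha+1)}$.

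We prove that stationarity of the inputs closes this gap for every label structure. Let $T$ be the covariance operator of the kernel on one clique, fix $\epsilon>0$, and let $D\ge n^\epsilon$ satisfy $D\ge\log\det(I+nT/D)$. This is the quantity that governs GP classification from $n$ independent examples. With probability $1-e^{-D}$ over the inputs, the GP predictor has regret $O(D)$ on all labelings simultaneously (Theorem 8). In the well-specified case the posterior mode has divergence $O(D)$ on the training inputs (Theorem 10). For polynomially decaying eigenvalues, matching lower bounds hold for each Ising label model of bounded degree and bounded couplings, including critical ones (Theorem 13). A version for arbitrary bounded classes of potentials, such as neural networks, holds as well (Theorem 6).

The closest earlier work is that of Dagan et al. [2021]. They formulate the general model studied here and analyze the case of Ising labels with bounded interactions, at any temperature. Their bound concerns the error in the potential and involves $\inf_\delta(n\delta+\log\mathcal N(\delta))$, where $\mathcal N$ is a covering number. We control the whole conditional distribution, allow arbitrary label interactions, and obtain $n\delta^2$ in place of $n\delta$. On the other hand, they allow arbitrary inputs and an unknown temperature, and their estimator avoids the partition function.

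Comets [1992] proves consistency in the presence of phase transitions for finite-dimensional families. The bounds of Taskar et al. [2003] and Marteau-Ferey et al. [2019] count examples rather than cliques. Those of London et al. [2016] and Ciliberto et al. [2019] improve with the size of an example, under assumptions of weak dependence. For GP classification, regret bounds are due to Kakade et al. [2005] and Seeger et al. [2008], and we use their variational argument. The main new ingredient is in Section 3.

## 2 Exponential Families

### 2.1 Shared Potentials

Let $(\mathcal X,\nu)$ be a standard probability space and $\mathcal Y=\{1,\dots,q\}$. Each of $n$ cliques has an input $x_t\in\mathcal X$ and a label configuration $y_t\in\mathcal Y$. A potential is a measurable function $\theta$ on $\mathcal X\times\mathcal Y$. It defines the CRF

$$p_\theta(y|x)=\mu(y)\exp\big(\langle\theta,\Phi\rangle-g(\theta;x)\big),\qquad \langle\theta,\Phi\rangle:=\sum_{t=1}^n\theta(x_t,y_t),\tag{1}$$

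where $g$ is the log-partition function.

Here $\mu$ is a known but *arbitrary* distribution on $\mathcal Y^n$, and labelings range over its support. It can force overlapping cliques to agree, so $\theta$ may contain unknown couplings between labels. It can also carry couplings of any strength and range, or restrict $y$ to matchings, parse trees or codewords. Several types of clique are handled by recording the type in $y_t$. Several examples are handled by concatenating them and taking $\mu$ to be a product.

We write $\mathbf E_\theta$ for the expectation over random inputs and $y\sim p_\theta(\cdot|x)$. The divergence $\mathrm{KL}(p_\theta\|p_{\theta'})$ is taken at a given $x$. Directly from (1),

$$g(\theta+w;x)-g(\theta;x)=\log\mathbf E_\theta\big[e^{\langle w,\Phi\rangle}\,\big|\,x\big],\tag{2}$$

$$\mathrm{KL}(p_\theta\|p_{\theta+w})=g(\theta+w;x)-g(\theta;x)-\mathbf E_\theta\big[\langle w,\Phi\rangle\,\big|\,x\big].\tag{3}$$

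The function in (2) is convex in $w$. We will often use the Donsker–Varadhan inequality for probability measures $Q$ and $\Pi$:

$$\int F\,dQ\le \mathrm{KL}(Q\|\Pi)+\log\int e^F\,d\Pi.\tag{4}$$

Integrals over $\mathcal X\times\mathcal Y$, and the norm $\|\cdot\|_2$, refer to $\nu$ times counting measure.

### 2.2 Kernels

Let $k$ be a measurable kernel on $\mathcal X\times\mathcal Y$ with $k(z,z)\le1$ and separable Hilbert space $\mathcal H$. Its norm satisfies $\|u\|_\infty\le\|u\|$. For $\theta\in\mathcal H$, the pairing in (1) is the scalar product with $\Phi=\sum_t k((x_t,y_t),\cdot)$. Define $T$ by $\langle u,Tu\rangle=\|u\|_2^2$, so that $\operatorname{tr}T\le q$.

On positive trace class operators, $A\mapsto\log\det(I+A)$ is monotone, concave and subadditive, and it lies between $\operatorname{tr}A(I+A)^{-1}$ and $\operatorname{tr}A$. We write $\|u\|_S^2=\langle u,Su\rangle$.

**Lemma 1 (Ellipsoids)** *Let $S-I$ be positive and trace class. The unit ball of $\mathcal H$ splits into at most $(\det S)^3$ Borel cells of $\|\cdot\|_S$-diameter at most $4$. The set $\{v:\|v\|_{S^{-1}}\le1\}$ splits into as many cells of $\|\cdot\|$-diameter at most $4$.*

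**Proof** Let $s_j$ be the eigenvalues of $S$. In the coordinates $\sqrt{s_j}\,u_j$ with $s_j>2$, the unit ball projects to an ellipsoid with semi-axes $\sqrt{s_j}$. By comparison of volumes, this has a $1$-net of size at most $\prod_{s_j>2}3\sqrt{s_j}\le(\det S)^3$. Assign each $u$ to a nearest net point. The squared $S$-distance within a cell is at most $4$ in these coordinates and at most $8$ in the others. Applying $S^{1/2}$ gives the second claim. ∎

## 3 Screening in Markov Networks

We now specify the law of the inputs. The predictors in Theorems 8 and 10 use it only through the choice of the number $D$.

**Definition 2 (Stationary Inputs)** *Let $\xi=(\xi_v)$ be finitely many variables with values in a standard probability space $(\Omega,\nu_0)$. Let $C_1,\dots,C_n$ be ordered $\omega$-tuples of distinct vertices, called windows, with each vertex in at most $\Delta$ of them. Put $x_t=\xi_{C_t}$, $\mathcal X=\Omega^\omega$ and $\nu=\nu_0^{\omega}$. The inputs are stationary if the density of $\xi$ with respect to the product measure is proportional to*

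$$\exp\sum_{t=1}^n\psi_t(x_t),$$

*where each $\psi_t$ is taken from a list of $q$ measurable functions bounded in absolute value by $b\ge1$.*

As in Altun et al. [2004], stationarity refers to the sharing of potentials. The graph need have no symmetry, the functions need not be smooth, and the input field may itself have long-range order. Sliding windows over independent variables are included. So are hidden Markov fields, since $\theta$ may ignore part of each $\xi_v$.

From now on inputs are stationary unless stated otherwise, and $\epsilon>0$ is fixed. The letters $C,c$ denote positive constants that depend only on $\omega,\Delta,q,b,\epsilon$. In particular they do not depend on $n$, $\mu$ or $k$.

Call two vertices adjacent if they share a window, and put $r=\lceil3/\epsilon\rceil$. Let $B_t$ be the set of vertices within distance $r$ of $C_t$. We will condition on *all* labels and on the inputs outside $B_t$. The effect of this conditioning on $x_t$ need not be small. We show that it is nearly confined to a space of low dimension.

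**Lemma 3 (Products of Kernels)** *Let $K_1,\dots,K_r$ be composable operators of Hilbert–Schmidt norm at most $1$. For every integer $d\ge1$, their product is within $d^{-r/2}$ in operator norm of an operator of rank at most $rd$.*

**Proof** Removing the $d$ leading singular terms of $K_j$ leaves a remainder $R_j$ of norm at most $d^{-1/2}$. Moreover,

$$K_1\cdots K_r-R_1\cdots R_r=\sum_jR_1\cdots R_{j-1}(K_j-R_j)K_{j+1}\cdots K_r,$$

and each summand has rank at most $d$. ∎

**Lemma 4 (Screening)** *For every potential $\theta_0$ with $\|\theta_0\|_\infty\le b$ there is a subspace $V\subset L^2(\nu)$ of dimension at most $Cn^{\epsilon/2}$ with the following property. Let $\mu$ and $t$ be arbitrary, and let $y\sim p_\theta(\cdot|x)$ with $\|\theta\|_\infty\le b$. Then the conditional density $\rho$ of $x_t$, given $y$ and the inputs outside $B_t$, satisfies*

$$\rho\le C,\qquad \operatorname{dist}_{L^2(\nu)}(\rho,V)\le C\big(n^{-1/2}+\|\theta-\theta_0\|_2\big).$$

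**Proof** *Step 1: the conditional density.* Let $\mathcal I$ index the windows that meet $B_t$. For $s\in\mathcal I$ put $h_{s,0}=\psi_s(x_s)$ and $h_{s,a}=\theta(x_s,a)$ for $a\in\mathcal Y$. Thus $h\in[-b,b]^M$ with $M=(q+1)|\mathcal I|\le C$.

In the partition function, sum over the labels of the windows outside $\mathcal I$. This shows that the conditional density of $\xi_{B_t}$ is proportional to

$$F(h)=\frac{\exp\sum_{s\in\mathcal I}(h_{s,0}+h_{s,y_s})}{\sum_{y'\in\mathcal Y^{\mathcal I}}\beta(y')\exp\sum_{s\in\mathcal I}h_{s,y'_s}},$$

where the probability vector $\beta$ depends only on $\mu$, $\theta$ and the inputs outside $B_t$.

The function $F$ is positive and jointly smooth in $(h,\beta)$, and $\beta$ ranges over a compact simplex. Hence $F$, $1/F$ and each derivative of $F$ are bounded on $[-2b,2b]^M$, uniformly in $\beta$ and $y$. It follows that $\rho\le C$. Also, $\rho$ is a multiple, by a factor at most $C$, of

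$$\rho_1=\int F(h)\,d\nu_0^{B_t\setminus C_t}.$$

*Step 2: replacing $\theta$ by $\theta_0$.* Let $L_j$ be the set of vertices at distance $j$ from $C_t$. Call a window inner if it meets $L_0\cup\dots\cup L_{r-1}$. Define $h^0$ and $\rho_0$ like $h$ and $\rho_1$, but with $\theta_0$ in place of $\theta$ on the inner windows.

An inner window lies inside $B_t$, so its input has law $\nu$ under $\nu_0^{B_t}$. Since $F$ is Lipschitz and integrating out variables contracts $L^2$,

$$\|\rho_1-\rho_0\|_{L^2(\nu)}\le C\|\theta-\theta_0\|_2 .$$

It remains to approximate $\rho_0$ within $C\eta$, where $\eta=n^{-1/2}$.

*Step 3: factorization over layers.* Multiply $F$ by a fixed smooth cutoff that equals $1$ on $[-b,b]^M$ and is supported in $(-2b,2b)^M$. Expand the product in a Fourier series. On $[-b,b]^M$ this gives

$$F(h)=\sum_{\ell\in\mathbb Z^M}a_\ell\, e^{i\pi\langle\ell,h\rangle/2b}.$$

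The derivative bounds imply $\sum|a_\ell|\le C$ and $\sum_{\|\ell\|_\infty>L}|a_\ell|\le CL^{-rM}$ for all $L\ge1$.

Each exponential is a product over windows. A window whose innermost layer is $L_{j-1}$ lies in $L_{j-1}\cup L_j$. A window of $\mathcal I$ that is not inner meets $B_t$ only in $L_r$. Therefore

$$e^{i\pi\langle\ell,h^0\rangle/2b}=v_\ell(\xi_{L_r})\prod_{j=1}^rK_{\ell,j}(\xi_{L_{j-1}},\xi_{L_j}),$$

where $v_\ell$ collects the windows that are not inner, and all factors have modulus one. Regard $K_{\ell,j}$ as an integral operator, treating an empty layer as a one-point space. Its Hilbert–Schmidt norm is one, and

$$\rho_0=\sum_\ell a_\ell\,K_{\ell,1}\cdots K_{\ell,r}\,v_\ell .$$

Only $a_\ell$ and $v_\ell$ depend on $\mu$, $\theta$ and the conditioning. The operators do not.

Discard the terms with $\|\ell\|_\infty>\eta^{-1/(rM)}$. This costs $C\eta$ and leaves at most $C\eta^{-1/r}$ terms. Apply Lemma 3 to each of them with $d=\lceil\eta^{-2/r}\rceil$, at a further total cost $C\eta$. Let $V_t$ be spanned by the real and imaginary parts of the ranges of the resulting finite rank operators. Then $\operatorname{dist}(\rho_0,V_t)\le C\eta$ and $\dim V_t\le C\eta^{-3/r}\le Cn^{\epsilon/2}$.

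*Step 4: stationarity.* The construction of $V_t$ depends on $t$ only through the pattern $(C_s,\psi_s)_{s\in\mathcal I}$, with $t$ marked, up to renaming vertices and windows. There are at most $C$ such patterns. Let $V$ be the sum of one space for each pattern. ∎

The lemma says that a function orthogonal to $V$ has almost zero conditional mean at every clique. This gives concentration without mixing.

**Theorem 5 (Few Order Parameters)** *For every $\theta_0$ with $\|\theta_0\|_\infty\le b$ there is an orthogonal projection $P$ on $L^2(\mathcal X\times\mathcal Y)$, of rank at most $Cn^{\epsilon/2}$, with the following property. For every $\mu$, every $\theta$ with $\|\theta\|_\infty\le b$ and every $w\in L^2$,*

$$\log\mathbf E_\theta\, e^{\langle w,\Phi\rangle}\le\Lambda(w):=C\Big(1+n\|\theta-\theta_0\|_2^2+n\|Pw\|_2+n\int w^2e^{C|w|}\Big).\tag{5}$$

**Proof** Let $P$ project each function $w(\cdot,a)$ onto $V$. As in the coding method of Besag [1974], color the windows with $\chi\le C$ colors so that $C_s\cap B_t=\emptyset$ for distinct $s,t$ of the same color.

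Let $\mathcal F_t$ be generated by $y$ and the inputs outside $B_t$. Split $\rho$ into its components in $V$ and $V^\perp$. Lemma 4 then gives

$$\big|\mathbf E_\theta[w(x_t,y_t)|\mathcal F_t]\big|\le\kappa:=C\|Pw\|_2+C\big(n^{-1/2}+\|\theta-\theta_0\|_2\big)\|w\|_2 .$$

Since $e^z\le1+z+z^2e^{|z|}$ and $\rho\le C$,

$$\mathbf E_\theta\big[e^{\chi w(x_t,y_t)}\big|\mathcal F_t\big]\le e^{\chi\kappa'},\qquad\kappa':=\kappa+C\chi\int w^2e^{\chi|w|}.$$

Consider the product of $e^{\chi w(x_s,y_s)}$ over a color class $A$. For $t\in A$, every factor other than the $t$-th is $\mathcal F_t$-measurable. As $\kappa'$ is deterministic, we can remove the factors one at a time, and the product has expectation at most $e^{\chi\kappa'|A|}$. Hölder's inequality over the colors yields $\log\mathbf E_\theta e^{\langle w,\Phi\rangle}\le n\kappa'$. Finally,

$$n\big(n^{-1/2}+\|\theta-\theta_0\|_2\big)\|w\|_2\le1+n\|\theta-\theta_0\|_2^2+n\|w\|_2^2,$$

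which gives (5). ∎

The only term of (5) that is of first order in $w$ is $n\|Pw\|_2$. The coordinates of $Pw$ therefore play the role of order parameters. There are so few of them that we can afford to fix each one to precision $1/n$.

## 4 Conditional Random Fields

### 4.1 Arbitrary Classes of Potentials

**Theorem 6 (Covering in Divergence)** *Let $\Theta$ be any class of potentials bounded by $b$, and suppose it contains a $\delta$-net for $\|\cdot\|_2$ of size $\mathcal N(\delta)$. There is a finite subset $\Theta'$ such that, for every $\mu$, the uniform mixture $\bar p$ of $\{p_{\theta'}:\theta'\in\Theta'\}$ satisfies*

$$\sup_{\theta\in\Theta}\mathbf E\,\mathrm{KL}(p_\theta\|\bar p)\le\log\mathcal N(\delta)+C(n\delta^2+n^\epsilon).$$

**Proof** For each net point $\theta_0$, take $P$ from Theorem 5. Split the $\delta$-ball around $\theta_0$ in $\Theta$ into cells on which $P\theta$ varies by at most $1/n$. This needs at most $(Cn)^{\operatorname{rank}P}\le e^{Cn^\epsilon}$ cells. Let $\Theta'$ contain one point of each nonempty cell.

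If $\theta'$ represents the cell of $\theta$, then $w=\theta'-\theta$ has $\|w\|_2\le2\delta$, $\|Pw\|_2\le1/n$ and $\|w\|_\infty\le2b$. By (2), (3) and Jensen's inequality,

$$\mathbf E\,\mathrm{KL}(p_\theta\|p_{\theta'})\le\log\mathbf E_\theta e^{\langle w,\Phi\rangle}+\log\mathbf E_\theta e^{-\langle w,\Phi\rangle}\le C(1+n\delta^2).$$

The claim follows from $\bar p\ge p_{\theta'}/|\Theta'|$. ∎

Up to the constant and the term $n^\epsilon$, this is the bound of Yang and Barron [1999] for $n$ independent observations.

### 4.2 Gaussian Process Prediction

For kernels we can use the Gaussian prior itself, and the labels need not follow the model. From now on $\Theta=\{\theta\in\mathcal H:\|\theta\|\le b\}$, and $D$ is any number with

$$D\ge n^\epsilon,\qquad D\ge\log\det(I+nT/D).\tag{6}$$

Let $p_{\rm GP}(y|x)$ be the average of $p_\theta(y|x)$ over a centered Gaussian Process $\theta$ with covariance $k/D$.

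For $\theta_0\in\Theta$, take $P$ from Theorem 5 and define $S=S(\theta_0)$ by

$$\|u\|_S^2=\|u\|^2+\frac nD\|u\|_2^2+n^2\|Pu\|_2^2 .$$

By subadditivity and (6),

$$\log\det S\le D+\operatorname{rank}(P)\log(1+qn^2)\le CD.\tag{7}$$

Let $(e_j)$ be an orthonormal eigenbasis of $S$ with eigenvalues $s_j$. For $u\in\mathcal H$, let $Q_u$ be the law of $u+\sum_j(Ds_j)^{-1/2}z_je_j$, with independent standard normal $z_j$. The prior has the same form, with $u=0$ and $1$ in place of $s_j$.

Formally these are laws of coefficient sequences. At each point the series converges almost surely, because $\sum_j e_j^2\le1$. We assign the value zero where it diverges, which gives a jointly measurable random potential.

The next lemma uses Gaussian perturbations to obtain a uniform bound, a device from PAC-Bayesian analysis [Catoni and Giulini, 2017].

**Lemma 7 (Gaussian Smoothing)** *Let $\theta_0,\theta_1\in\Theta$ with $\|\theta_1-\theta_0\|_2^2\le16b^2D/n$, and let $S=S(\theta_0)$. Let $G(w)$ be either $\langle w,\Phi\rangle$ or $g(\theta_1+w;x)-g(\theta_1;x)$. There is a random variable $\Xi>0$ with $\mathbf E_{\theta_1}\Xi\le1$ such that*

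$$\int G\,dQ_u\le CD+\log\Xi\qquad\text{for all }u\text{ with }\|u\|_S\le4b.$$

*In the second case $\Xi$ depends only on $x$.*

**Proof** Take $\Lambda$ from (5) with $\theta=\theta_1$, and put $\Xi=\int e^{G-\Lambda}dQ_0$. In both cases $\mathbf E_{\theta_1}\Xi\le1$, by (2), (5) and Fubini's theorem. Since $\mathrm{KL}(Q_u\|Q_0)=D\|u\|_S^2/2$, inequality (4) reduces the claim to $\int\Lambda\,dQ_u\le CD$.

Write $w=u+w'$ with $w'\sim Q_0$. By the definition of $S$ and (7),

$$n\,\mathbf E\|w'\|_2^2+Dn^2\,\mathbf E\|Pw'\|_2^2=\sum_j(1-1/s_j)\le\log\det S\le CD .$$

Together with $\|u\|_S\le4b$, this gives $n\mathbf E\|w\|_2^2\le CD$ and $n\mathbf E\|Pw\|_2\le C$.

At each point, $w$ is Gaussian with mean at most $4b$ in absolute value and variance at most $1$. Hence, pointwise,

$$\mathbf E\,w^2e^{C|w|}\le(\mathbf Ew^4)^{1/2}(\mathbf Ee^{2C|w|})^{1/2}\le C'\,\mathbf Ew^2 .$$

So every term of $\Lambda$ has mean at most $CD$. ∎

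**Theorem 8 (Regret at the Independent Rate)** *For every $\mu$, the worst-case regret*

$$R(x)=\max_y\ \sup_{\theta\in\Theta}\ \log\frac{p_\theta(y|x)}{p_{\rm GP}(y|x)}$$

*satisfies $\mathbf E\,e^{R/2}\le e^{CD}$. In particular $\mathbf ER\le CD$, and $R\le CD$ with probability at least $1-e^{-D}$.*

**Proof** Apply Lemma 1 to $I+nT/D$. This splits $\Theta$ into at most $e^{3D}$ cells of squared $\|\cdot\|_2$-diameter at most $16b^2D/n$. Choose a point $\theta_0$ in each cell, and split that cell again using Lemma 1 for $S(\theta_0)$. By (7) there are at most $e^{CD}$ pieces in all. Choose a point $\theta_1$ in each nonempty piece. None of these choices depends on the data.

Fix a piece, let $G(w)=g(\theta_1+w;x)-g(\theta_1;x)$, and take $\Xi$ from Lemma 7. Every $\theta$ in the piece has the form $\theta_1+u$ with $\|u\|_S\le4b$. If $w\sim Q_u$, the divergence of the law of $\theta_1+w$ from the prior is

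$$\tfrac D2\|\theta\|^2+\tfrac12\sum_j(\log s_j+1/s_j-1)\le CD .$$

Moreover,

$$\log p_{\theta_1+w}(y|x)-\log p_\theta(y|x)=\langle w-u,\Phi\rangle-G(w)+G(u),$$

and the first term on the right has mean zero. So (4) gives, for every $y$,

$$\log\frac{p_\theta(y|x)}{p_{\rm GP}(y|x)}\le CD+\int G\,dQ_u-G(u).$$

As $G$ is convex and $G(0)=0$, we have $-G(u)\le G(-u)\le\int G\,dQ_{-u}$. Lemma 7 now bounds the right side by $CD+2\log\Xi$. Thus $e^{R/2}\le e^{CD}\sum_{\text{pieces}}\Xi$, and we take expectations. The last two claims follow from Jensen's and Markov's inequalities. ∎

**Corollary 9 (New Examples)** *Suppose the data consist of $m$ independent, identically distributed examples with $N$ cliques each, and let $n=mN$. The labels may have any conditional law on the support of $\mu$. Let $\hat p$ be the average of the posterior predictive distributions given the first $0,1,\dots,m-1$ examples. On a new example,*

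$$\frac1N\Big(\mathbf E[-\log\hat p(y|x)]-\inf_{\theta\in\Theta}\mathbf E[-\log p_\theta(y|x)]\Big)\le \frac{CD}{mN}.$$

**Proof** The concatenated inputs are stationary with the same constants. By the chain rule, $-\log p_{\rm GP}$ is the sum of the losses of the $m$ successive predictive distributions. Their expected excess losses therefore sum to at most $\mathbf ER$. Convexity of $-\log$ finishes the proof. ∎

The bound depends on $m$ and $N$ only through their product. In this sense a few large examples are as good as many small ones, even if the model is misspecified.

## 5 Optimization for CRFs

### 5.1 The MAP Estimate and Its Approximations

Altun et al. [2004] replace the posterior by its mode $\hat\theta$, the maximum a posteriori (MAP) estimate. It minimizes

$$\mathcal P(\theta)=\tfrac D2\|\theta\|^2-\langle\theta,\Phi\rangle+g(\theta;x).$$

They use the norm of the gradient to decide when to stop and which subspaces to add. We show that the same norm controls the statistical error.

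**Theorem 10 (Approximate Modes)** *Let $\mu$ be arbitrary and $y\sim p_{\theta^*}(\cdot|x)$ with $\theta^*\in\Theta$. With probability at least $1-2e^{-D}$, every $\theta\in\mathcal H$ satisfies*

$$\mathrm{KL}(p_\theta\|p_{\theta^*})+\frac D4\|\theta-\theta^*\|^2\le CD+\frac1D\|\partial_\theta\mathcal P(\theta)\|^2 .$$

**Proof** Apply Lemma 7 with $\theta_0=\theta_1=\theta^*$ and $G(w)=\langle w,\Phi\rangle$. Here $\int G\,dQ_u=\langle u,\Phi\rangle$. Maximizing over $u$ shows that $\|\Phi\|_{S^{-1}}\le CD$ with probability at least $1-e^{-D}$.

By Lemma 1 and (7), this ellipsoid splits into $M\le e^{CD}$ cells of diameter at most $CD$. Given $x$, call a cell light if $\Phi$ falls in it with conditional probability below $e^{-D}/M$. The light cells have total probability at most $e^{-D}$.

Suppose the observed $\Phi$ lies in a cell that is not light. Restricting the expectation in (2) to that cell gives, for all $u\in\mathcal H$,

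$$g(\theta^*+u;x)-g(\theta^*;x)\ge\langle u,\Phi\rangle-CD\|u\|-CD .$$

Consequently

$$\mathcal P(\theta^*)-\mathcal P(\theta^*+u)\le CD(1+\|u\|)-\tfrac D2\|u\|^2\le C'D.$$

On the other hand, (3) gives

$$\mathrm{KL}(p_\theta\|p_{\theta^*})+\tfrac D2\|\theta-\theta^*\|^2=\mathcal P(\theta^*)-\mathcal P(\theta)+\langle\partial_\theta\mathcal P(\theta),\theta-\theta^*\rangle .\tag{8}$$

The last term is at most $\|\partial_\theta\mathcal P(\theta)\|^2/D+D\|\theta-\theta^*\|^2/4$. ∎

The bound holds for all $\theta$ at once. It therefore covers subspace descent and sparse greedy approximations chosen from the data. Any such method may stop as soon as the full gradient has norm at most $D$.

### 5.2 The Block-Jacobi Approximation

The constants above grow very quickly with $b$ and $1/\epsilon$. For independent inputs a direct argument does much better, and it also explains why correlations between cliques can be dropped from the Hessian.

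In the *binary model*, $\mathcal Y=\{\pm1\}$ and $k((x,y),(x',y'))=yy'k_0(x,x')$. We identify $\theta(x,y)=yf(x)$ with $f$. The Hessian of $g$ at $f$ is

$$H_x(u,v)=\sum_{s,t}\operatorname{Cov}(y_s,y_t|x)\,u(x_s)v(x_t).$$

Let $H=\mathbf EH_x$, and let $J$ be the expectation of the terms with $s=t$. This is the block-Jacobi approximation of Altun et al. [2004], averaged over inputs.

**Proposition 11 (Low Rank Correction)** *In the binary model, let the $x_t$ be independent with law $\nu$, let $\|f\|_\infty\le b$, and let $0<\eta<1$. There is an orthogonal projection $P$ on $L^2(\nu)$ of rank at most $3b\log(8b/\eta)+2$ such that, for every $\mu$,*

$$\|(I-P)(H-J)\|_{L^2(\nu)\to L^2(\nu)}\le n^2\eta .$$

**Proof** Let $s\ne t$. If $\mu$ fixes $y_s$, the covariance vanishes. Otherwise the conditional law of $y_t$ given $y_s$ and $x$ does not involve $x_s$. Hence

$$\operatorname{Cov}(y_s,y_t|x)=\kappa\operatorname{Var}(y_s|x)=\kappa\cosh^{-2}(f(x_s)+a),$$

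where $\kappa\in[-1,1]$ and $a\in\mathbb R$ do not depend on $x_s$.

We use Bernstein's theorem [Trefethen, 2013, Theorem 8.2]. It states that a function analytic and bounded by $A$ inside the ellipse with foci $\pm b$ and sum of semi-axes $\lambda b$ is within $2A\lambda^{-d}/(\lambda-1)$ of a polynomial of degree $d$ on $[-b,b]$.

The function $\cosh^{-2}(z+a)$ is analytic and bounded by $2$ for $|\operatorname{Im}z|\le\pi/4$. We may thus take $A=2$ and $\lambda=1+1/(2b)$. The error is at most $8be^{-d/(3b)}$, which is at most $\eta$ for $d=\lceil3b\log(8b/\eta)\rceil$.

Let $P$ project onto the span of $1,f,\dots,f^d$. If $Pu=0$, integrating over $x_s$ first bounds the $(s,t)$ term of $H(u,v)$ by $\eta\|u\|_{L^2(\nu)}\|v\|_{L^2(\nu)}$ in absolute value. Now sum over $s\neq t$. ∎

**Proposition 12 (Explicit Constants)** *In the same setting, suppose the labels are generated by $f\in\mathcal H$. Let $\hat f$ be the MAP estimate for the prior covariance $\sigma^2k$, where $\sigma>0$ is arbitrary. Regard $J$ as an operator on $\mathcal H$. Then, with an absolute constant $C_0$,*

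$$\mathbf E\,\mathrm{KL}(p_{\hat f}\|p_f)\le\log\det(I+\sigma^2J)+\frac{\|f\|^2}{2\sigma^2}+C_0\,b\log^2\big(2b(1+\sigma n)\big).$$

**Proof** Condition on $x$, and let $\mathcal P$ have $\sigma^{-2}$ in place of $D$. Let $W$ be $\sigma\Phi$ plus independent standard Gaussian noise on the span of the finitely many values of $\Phi$. Let $\iota(W)$ be the divergence of the law of $y$ given $W$ from $p_f$. By (2) and (4),

$$g(f+u;x)-g(f;x)\ge\langle u,\mathbf E[\Phi|W]\rangle-\iota(W).$$

Inserting this in (8) and maximizing over $u$ gives

$$\mathrm{KL}(p_{\hat f}\|p_f)\le\iota(W)+\tfrac{\sigma^2}2\big\|\Phi-\mathbf E[\Phi|W]-\sigma^{-2}f\big\|^2 .$$

The mean of $\iota(W)$ is the mutual information of a Gaussian channel, so it is at most $\frac12\log\det(I+\sigma^2H_x)$. Comparison with the best affine estimator gives

$$\sigma^2\mathbf E\|\Phi-\mathbf E[\Phi|W]\|^2\le\operatorname{tr}\sigma^2H_x(I+\sigma^2H_x)^{-1}\le\log\det(I+\sigma^2H_x).$$

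The cross term has mean zero. Averaging over $x$ and using concavity, the risk is at most $\log\det(I+\sigma^2H)+\|f\|^2/2\sigma^2$.

On $L^2(\nu)$, the symmetric operator $H-J$ has norm at most $n^2$. Proposition 11 thus gives $H\preceq J+n^2P+2n^2\eta I$. The embedding of $\mathcal H$ in $L^2(\nu)$ has Hilbert–Schmidt norm at most one, so

$$\log\det(I+\sigma^2H)\le\log\det(I+\sigma^2J)+\operatorname{rank}(P)\log(1+\sigma^2n^2)+2\sigma^2n^2\eta .$$

Take $\eta=\frac12(1+\sigma n)^{-2}$. ∎

For fixed $b$ and $\sigma\le1$, all correlations between labels together add only $O(\log^2n)$ to this bound.

## 6 Lower Bounds and Examples

Consider the binary model, and suppose the eigenvalues of $T$ are of order $j^{-2\alpha}$ with $\alpha>1/2$. Then (6) holds with $\epsilon=1/(2\alpha+1)$ and a choice of $D$ of order $n^{1/(2\alpha+1)}$. Fix such a $D$, so that $D/n$ is of order $n^{-2\alpha/(2\alpha+1)}$.

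Call $\mu$ *soft* if it is Markov on a graph of degree at most $\Delta$, and each label takes each value with conditional probability at least $\tau>0$ given the others. Ising models of bounded degree with bounded couplings and fields are soft at every positive temperature. Constants may now also depend on $\tau$ and on the eigenvalue bounds.

**Theorem 13 (Minimax Rates)** *For stationary inputs and large $n$, the following hold.*

1. *For every $\mu$ and every estimator $\tilde\theta$, there is a $\theta^*\in\Theta$ under which $\|\tilde\theta-\theta^*\|_2^2\ge cD/n$ with probability at least $1/2$.*
2. *For soft $\mu$, $\theta^*\in\Theta$ and $A\ge1$, the MAP estimate satisfies $\|\hat\theta-\theta^*\|_2^2\le CAD/n$ with probability at least $1-C/A-2e^{-D}$.*
3. *For soft $\mu$, every conditional distribution $\bar p(y|x)$ has $\sup_{\theta\in\Theta}\mathbf E\,\mathrm{KL}(p_\theta\|\bar p)\ge cD$.*

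**Proof** We begin with (2). Put $u=\hat\theta-\theta^*$, viewed as a function on $\mathcal X$. On the event of Theorem 10 we have $\|u\|\le C$ and

$$\int_0^1s\operatorname{Var}_{\theta^*+su}\Big(\sum_ty_tu(x_t)\,\Big|\,x\Big)\,ds=\mathrm{KL}(p_{\hat\theta}\|p_{\theta^*})\le CD .$$

Each $p_{\theta^*+su}(\cdot|x)$ is soft on the same graph, with a smaller constant. Some independent set of this graph carries a fraction $1/(\Delta+1)$ of $\sum_tu(x_t)^2$. Conditioning on the remaining labels shows that the variance is at least $c\sum_tu(x_t)^2$. Hence $\sum_tu(x_t)^2\le CD$.

To pass to $\|u\|_2$, take a color class of $n'\ge cn$ windows from the proof of Theorem 5. Given all other input variables, their inputs are independent, with densities between $1/C$ and $C$. Let $\hat T$ be the average of $k_0(x_t,\cdot)\otimes k_0(x_t,\cdot)$ over the class. Its conditional mean $\bar T$ satisfies $\bar T\succeq c_1T$.

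Put $\lambda=AD/n$ and $U=(T+\lambda I)^{-1/2}$. Since $\|Uk_0(x_t,\cdot)\|^2\le1/\lambda$, conditional independence and (6) give

$$\mathbf E\|U(\hat T-\bar T)U\|_{\rm HS}^2\le\frac{C\operatorname{tr}T(T+\lambda I)^{-1}}{\lambda n'}\le\frac CA .$$

So with probability at least $1-C/A$ this norm is at most $c_1/2$. On that event

$$\|u\|_2^2\le(2/c_1)\langle u,\hat Tu\rangle+\lambda\|u\|^2\le CAD/n.$$

For the lower bounds, note that $\Theta$ contains a $\|\cdot\|_2$-ball of radius $cd^{-\alpha}$ in the span of the first $d$ eigenvectors of $T$. For small $\delta$ it therefore contains a $\delta$-separated set with at least $\exp(c\delta^{-1/\alpha})$ elements.

Let $\theta$ be uniform on this set, and suppose it can be identified from $(x,y)$ with probability at least $1/2$. The law of $x$ does not depend on $\theta$. Fano's inequality thus gives, for every $\bar p$,

$$\tfrac c2\,\delta^{-1/\alpha}-\log2\le I(\theta;y\,|\,x)\le\sup_{\theta\in\Theta}\mathbf E\,\mathrm{KL}(p_\theta\|\bar p).\tag{9}$$

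For (1), an estimator with error below $\delta/2$ identifies $\theta$. With $\bar p=p_{\rm GP}$, Theorem 8 bounds the right side of (9) by $CD$. This is impossible if $\delta^2$ is a sufficiently small multiple of $D/n$.

For (3), part (2) identifies $\theta$ if $\delta^2$ is a sufficiently large multiple of $D/n$. The left side of (9) is then at least $cD$. ∎

Thus the exponents are the same for all soft label models, and a phase transition neither slows nor accelerates learning. Two examples mark the limits of the results.

**Example 14 (General Inputs)** Let $k_0$ be a Sobolev kernel of integer order $\alpha$ on $[0,1]$. Cut a chain into $M=\lfloor cn^{1/(\alpha+1)}\rfloor$ nearly equal blocks. Let $\mu$ be uniform on the labelings that are constant on each block, and let all inputs in block $j$ equal $(j-\frac12)/M$.

Disjoint bumps of width $1/M$ and height $\pm c'M^{-\alpha}$ sum to an element of $\Theta$. For small $c$ they put a total field of size at least $1$ on every block, with any desired signs. So each of the $2^M$ labelings has probability at least $(1+e^{-2})^{-M}$ under some $\theta\in\Theta$. Any predictor gives one of them probability at most $2^{-M}$, and so has regret at least $M/2$.

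The regret is therefore at least of order $n^{1/(\alpha+1)}$. With the same $\mu$ and independent uniform inputs, Theorem 8 gives $O(n^{1/(2\alpha+1)})$.

**Example 15 (Point Estimates on New Inputs)** Theorem 10 measures divergence at the training inputs, and this restriction cannot be removed. Let $n=2N$, let the inputs be independent uniform signs, and let $k_0(x,x')=(1+xx')/2$. Let $\mu$ be uniform on the labelings whose first $N$ labels agree. Consider $f_\pm(x)=x\pm\delta/\sqrt N$ with $\delta=1/10$. The common label has field $X\pm\delta\sqrt N$, where $X=\sum_{t\le N}x_t$.

The free labels contribute at most $\delta$ to the total variation distance between the two laws of the data, by Pinsker's inequality. The common label contributes at most $\Pr(|X|\le2\delta\sqrt N)+o(1)$. For large $N$ the distance is therefore below $1/2$.

Now let $f(x)=ax+a_0$ be any potential.

- If $a<1/2$, the free labels make its expected divergence from both models at least $cN$.
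- If $a\ge1/2$ and $a_0\le0$, consider the event $-\frac23\delta\sqrt N\le X\le-\frac13\delta\sqrt N$, which has probability at least $c$. There $f$ and $f_+$ put fields of opposite signs and of size at least $c\sqrt N$ on the common label. Their expected divergence is at least $c\sqrt N$.
- If $a\ge1/2$ and $a_0>0$, the same holds for $f_-$ by symmetry.

These bounds hold for either order of the arguments. By Le Cam's two-point argument, every point estimate from one example has expected divergence at least $c\sqrt N$ on a new example, under $f_+$ or $f_-$. Corollary 9 gives $O(N^\epsilon)$ for Bayesian averaging. Replacing the posterior by a point can therefore cost a polynomial factor in prediction.

## 7 Discussion

Shared potentials turn cliques into observations, and this does not require correlations to decay. Distant parts of the graph influence a clique through a product of compact operators, so their influence is nearly confined to a small subspace. Stationarity makes that subspace the same for all cliques, and it can then be handled at negligible cost.

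The results have three limitations. The general constants are very large, and the term $n^\epsilon$ dominates for very smooth kernels. Proposition 12 removes both problems only for the binary model with independent inputs. The guarantees concern log-loss and the potential, and we have not determined the rate for Hamming loss. Finally, both the posterior and its mode require inference in the label model. It remains open which of these guarantees can be reached in polynomial time when inference is intractable.

## References

Y. Altun, A. J. Smola and T. Hofmann. Exponential families for conditional random fields. *UAI*, 2004. arXiv:1207.4131.

J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. Royal Statistical Society B*, 1974.

O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.

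C. Ciliberto, F. Bach and A. Rudi. Localized structured prediction. *NeurIPS*, 2019.

F. Comets. On consistency of a class of estimators for exponential families of Markov random fields on the lattice. *Annals of Statistics*, 1992.

Y. Dagan, C. Daskalakis, N. Dikkala, S. Goel and A. V. Kandiros. Statistical estimation from dependent data. *ICML*, 2021. arXiv:2107.09773.

S. Kakade, M. Seeger and D. Foster. Worst-case bounds for Gaussian process models. *NIPS*, 2005.

J. Lafferty, A. McCallum and F. Pereira. Conditional random fields: probabilistic models for segmenting and labeling sequence data. *ICML*, 2001.

J. Lafferty, X. Zhu and Y. Liu. Kernel conditional random fields: representation and clique selection. *ICML*, 2004.

B. London, B. Huang and L. Getoor. Stability and generalization in structured prediction. *JMLR*, 2016.

U. Marteau-Ferey, D. Ostrovskii, F. Bach and A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019.

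M. Seeger, S. Kakade and D. Foster. Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Information Theory*, 2008.

B. Taskar, C. Guestrin and D. Koller. Max-margin Markov networks. *NIPS*, 2003.

L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
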